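# Optimal Affinity Bounds for Classifying Exponentially Many Renewal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error rate of a multi-class point process classifier is usually assessed through pair-wise affinities. For renewal processes, Rong and Solo bounded it above using a Bhattacharyya rate $\gamma$ and below using a Kullback–Leibler rate $\rho$. We determine how much of the gap can be closed when $e^{RT}$ equally likely classes are observed for a long time $T$, under a uniform envelope condition on the inter-event densities. If every pair has rates $\gamma$ and $\rho$, their bounds place the error exponent between $(\gamma-R)_+$ and $(\rho-R)_+$. We lower the second value to $\gamma(1-R/(\rho-\gamma))_+$, and show that the error tends to one for $R>\rho-\gamma$. When the whole pair-wise Chernoff curve is known, we bound the exponent by the binary Hoeffding exponent evaluated at $R+\gamma$. For $\rho>2\gamma$ and symmetric concave Chernoff curves, we construct renewal classes that come arbitrarily close to every exponent these bounds allow. For any fixed $r$, the constructions can share any finite list of affinity rates among up to $r$ classes.

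## 1. Introduction

Decoding a stimulus from a spike train, or identifying a source from its event times, is a classification problem for point processes. The number of candidate classes can be very large and the Bayes error is rarely computable. So one bounds it using quantities that involve only two classes at a time.

Rong and Solo [1] carried out this program for point processes. For light-tailed renewal processes they found explicit decay rates $\gamma_{kj}$ and $\rho_{kj}$ for the Bhattacharyya and Kullback–Leibler (KL) affinities. These control their upper and lower error bounds respectively. Their later paper [2] treats the upper bound for two heavy-tailed classes, and Pawlak et al. [3] treat two Poisson classes.

With a fixed number of classes, the error exponent is that of the hardest pair [4], and the binary problem for dependent data has a classical theory [5]. The limits of pair-wise information appear when the number of classes $M$ grows. The entropy bounds in [1], which build on [6, 7], hold for every $M$. Suppose $M=e^{RT}$ and all pairs have rates $\gamma,\rho$. Inserting the rates into those bounds places the exponent between $(\gamma-R)_+$ and $(\rho-R)_+$. Birgé's inequality [8] gives the same value $(\rho-R)_+$. Reducing the problem to a binary test against one of the classes [9, 10] lowers this to the Hoeffding exponent at $R$. None of these bounds excludes reliable classification at any $R<\rho$.

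In this paper we find the best bounds that pair-wise rates can give in this regime. We assume equal priors and a uniform envelope on the inter-event time (IET) densities. There are three results.

1. The exponent is at most $\gamma(1-R/(\rho-\gamma))_+$, and the error tends to one for $R>\rho-\gamma$. The exponent is also at most the Hoeffding exponent at $R+\gamma$. Versions hold when the pairs have unequal rates (Theorem 1).
2. For $\rho>2\gamma$, and for every symmetric concave Chernoff curve with these rates, the bounds are approached by renewal processes satisfying the assumptions of [1]. So is every exponent down to $(\gamma-R)_+$ (Theorems 2 and 3).
3. In these examples, affinity rates among three, four or any fixed number of classes do not narrow the range (Theorem 2).

Several tools are borrowed. The list argument and the zero-rate bound come from the straight-line bound of Shannon, Gallager and Berlekamp [11]. Lemma 2 uses a Hilbert space variant of Komlós's principle [12]. Identity (3) is elementary and is related to the lautum and umlaut informations [13, 14]. We bound the error of our examples by Gallager's method [15]. Moment matching was used by Linial and Nisan [16] to show the limits of truncated inclusion–exclusion. To our knowledge, the shifted Hoeffding bound and the sharpness results are new.

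Section 2 sets up the problem and Section 3 gives the error bounds. Section 4 constructs the examples. Section 5 states the optimality theorems with an illustration, and Section 6 concludes. Proofs are in three appendices.

## 2. Preliminaries

### 2.1 Libraries of Renewal Processes

A *library* is a sequence $p_1,p_2,\dots$ of IET densities on $(0,\infty)$, not all equal. Under class $k$, the IETs $X_1,X_2,\dots$ are iid with density $p_k$. The event times are their partial sums, and $N_t$ counts the events in $(0,t]$.

Fix $R>0$. We observe one trajectory on $(0,T]$ from one of the first $M=\lceil e^{RT}\rceil$ classes, all equally likely. Let $P_e(T)$ be the Bayes error. The error exponents are
$$E_-(R)=\liminf_{T\to\infty}\frac{-\ln P_e(T)}{T},\qquad E_+(R)=\limsup_{T\to\infty}\frac{-\ln P_e(T)}{T}.$$
Since the classes in play change with $T$, we need some uniformity.

**Assumption U.** Uniform envelope. There are functions $0<g_-\le g_+$ and a number $\theta_1>0$ such that $g_-\le p_k\le g_+$ for all $k$, and
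$$\int e^{\theta_1x}g_-\,dx\ge1,\qquad \int e^{\theta_1x}\Big(1+x+\ln\frac{g_+}{g_-}\Big)^2g_+\,dx<\infty .$$

For example, U holds if $K^{-1}g\le p_k\le Kg$ for a constant $K$ and a Gamma density $g$. We put $C_0=\int e^{\theta_1x}g_+\,dx$.

### 2.2 Affinity Rates

Let $\mathcal F$ be the set of functions with $g_-\le f\le g_+$ and $\int f\le1$. It is closed under weighted geometric means. Each $f\in\mathcal F$ has a unique $\theta(f)\in[0,\theta_1]$ for which
$$f^*(x)=e^{\theta(f)x}f(x)$$
is a density.

**Definition 1.** For distinct classes $k_i$ and nonnegative weights $\mathbf s=(s_i)$ summing to one, the *affinity rate* is $\theta(\prod_i p_{k_i}^{s_i})$. Its *order* is the length of $\mathbf s$. The *Chernoff curve* of a pair is $\gamma_{kj}(s)=\theta(p_k^{1-s}p_j^s)$.

For densities $v,w$, let $\mu_v$ be the mean of $v$ and put
$$\mathcal D(v\|w)=\frac1{\mu_v}\int v\ln\frac vw\,dx .$$
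The two rates of [1] are $\gamma_{kj}=\gamma_{kj}(1/2)$ and $\rho_{kj}=\mathcal D(p_k\|p_j)$. With extrema taken over $k\ne j$, set
$$\gamma^*=\inf\gamma_{kj},\qquad \bar\gamma=\sup\gamma_{kj},\qquad \bar\rho=\sup\rho_{kj},\qquad \bar\Gamma(s)=\sup\gamma_{kj}(s).$$
A library is *equidistant with rates* $(\gamma,\rho)$ if $\gamma_{kj}=\gamma$ and $\rho_{kj}=\rho$ for all $k\ne j$.

**Definition 2.** The *Hoeffding transform* of a bounded function $\psi$ is
$$\mathsf H[\psi](R)=\sup_{0\le s\le1/2}\frac{\psi(s)-sR}{1-s}.$$

It is 1-Lipschitz in $R$, and changing $\psi$ by at most $\epsilon$ changes it by at most $2\epsilon$. If $\Gamma$ is concave and symmetric about $1/2$, and $R\ge\Gamma(1/2)$, the supremum for $\Gamma$ is unchanged when $s$ ranges over $[0,1)$. So $\mathsf H[\Gamma](R)$ is then the usual Hoeffding exponent of a binary test.

## 3. Error Rate Bounds

Assumption U holds throughout this section. The first subsection collects two facts about likelihood ratios. The second turns them into bounds involving a reference density, and the third chooses the reference. All proofs are in Appendix A.

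### 3.1 Stopped Likelihood Ratios

Let $\mathcal V$ be the set of densities with $g_-/C_0\le v\le e^{\theta_1x}g_+$. It contains $f^*$ for every $f\in\mathcal F$. Let $P_v^t$ be the law of $(X_1,\dots,X_{N_t+1})$ when the IET density is $v$, and write $P_k^t=P_{p_k}^t$. This vector determines the trajectory on $(0,t]$.

**Lemma 1.** There is a constant $C$ such that, for all $v,w\in\mathcal V$ and $t\ge0$,
$$\mathbb E_v\Big|\ln\frac{dP_v^t}{dP_w^t}-t\,\mathcal D(v\|w)\Big|\le C\sqrt{t+1}.$$

**Lemma 2.** A Hard Pair. For every $\epsilon>0$ there is an integer $L$ with the following property. For large $T$ and all $t\le T$, any $L$ classes include a pair $k\ne j$ with
$$\int\min(dP_k^t,dP_j^t)\ge\tfrac12e^{-\bar\gamma t-2\epsilon T}.$$

### 3.2 Bounds from a Reference Density

**Lemma 3.** Two-Stage Bound. Let $0<R'<R$. Suppose that for every large $T$ there are $q\in\mathcal V$ and, for each $k\le M$, a density $v_k\in\mathcal V$ and a number $u_k\in[0,1]$ such that
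$$u_k\mathcal D(v_k\|q)\le R',\qquad u_k\mathcal D(v_k\|p_k)+(1-u_k)\bar\gamma\le E. \tag{1}$$
Then $E_+(R)\le E$.

**Lemma 4.** (a) Suppose that for every large $T$ there is $f\in\mathcal F$ with
$$\theta(p_k^{1-s}f^s)-s\,\theta(f)\le\psi(s)\qquad(k\le M,\ 0\le s\le1/2). \tag{2}$$
Then $E_+(R)\le\max\{\mathsf H[\psi](R),\ \bar\gamma-R\}$.

(b) If $q\in\mathcal V$ and $\sup_k\mathcal D(p_k\|q)<R$, then $P_e(T)\to1$.

### 3.3 Bounds from Pair-Wise Rates

The tilted midpoint $p_{ij}^*=e^{\gamma_{ij}x}\sqrt{p_ip_j}$ was used in [1] for the upper bound. It is also a better reference for the lower bound than a class density, because
$$\mathcal D(p_k\|p_{ij}^*)=\tfrac12(\rho_{ki}+\rho_{kj})-\gamma_{ij}. \tag{3}$$
Taking $k=i$ shows that $\rho_{ij}\ge2\gamma_{ij}$. For part (a) below, the reference is built from all $M$ classes.

**Theorem 1.** Error Rate Bounds. Under U, for every $R>0$:

(a) $E_+(R)\le\mathsf H[\bar\Gamma](R+\gamma^*)$.

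(b) $E_+(R)\le\bar\gamma\,\big(1-R/(\bar\rho-\bar\gamma)\big)_+$.

(c) $P_e(T)\to1$ if $R>\bar\rho-\bar\gamma$.

(d) $E_-(R)\ge(\gamma^*-R)_+$.

*Remarks.* (i) Part (d) is the familiar union bound. We include it because it must hold uniformly over the library.

(ii) Lemma 2 also applies when $M$ is fixed, as in [1]. Any $L$ or more classes with positive priors have exponent at most $\bar\gamma+2\epsilon$. So for an equidistant library, the exponent of the upper bound in [1] becomes exact as the fixed number of classes increases.

## 4. Libraries with Matching Affinities

We first build distributions on an auxiliary space of marks. We then encode the mark in the fine structure of an IET. Proofs are in Appendix B.

Call $\Gamma$ *admissible* if it is continuous and concave on $[0,1]$, with $\Gamma(s)=\Gamma(1-s)$, $\Gamma(0)=0$ and
$$\gamma:=\Gamma(1/2)>0,\qquad \rho:=\Gamma'(0+)\in(2\gamma,\infty).$$
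Fix such a $\Gamma$, an integer $r\ge2$ and $\delta\in(0,\rho-2\gamma)$. The construction has a parameter $\kappa\in[\gamma,\rho-\gamma]$, which will be the critical value of $R$.

### 4.1 The Marks

Put $A_0=0$ and $y_0=\rho-\delta$. Choose further lines $A_l+y_ls$, $1\le l\le m$, with $0<A_l<\gamma<A_l+y_l/2$, such that
$$\tilde\Gamma(s)=\min\Big\{\gamma,\ \min_{0\le l\le m}(A_l+y_ls)\Big\}$$
is within $\delta$ of $\Gamma$ on $[0,1/2]$. To get them, take supporting lines of $\Gamma$ at a fine grid in $(0,1/2)$, raise each by $\delta/2$, and discard those with intercept at least $\gamma$.

Set $\kappa_0=\min(\kappa,y_0-\gamma)$, and $\kappa_l=A_l+y_l-\gamma$ for $l\ge1$. Then for all $l$,
$$0<\gamma-A_l\le\kappa_l\le A_l+y_l-\gamma. \tag{4}$$

Let $n$ be large. We define $n_0=m+r+2$ *states*. State $a$ has a weight $w_a$, a probability $z_a$ and a gain $\lambda_a$.

| State | $w_a$ | $z_a$ | $\lambda_a$ |
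|---|---|---|---|
| main, $0\le l\le m$ | $e^{-n(A_l+y_l-\kappa_l)}$ | $e^{-n\kappa_l}$ | $e^{ny_l}$ |
| balancing, $1\le i\le r$ | $(c+\chi_i)e^{-n(y_0+\gamma)}$ | $i/r$ | $e^{ny_0}$ |
| null | see below | $0$ | $e^{ny_0}$ |

The $\chi_i$ solve the Vandermonde system
$$\sum_{i=1}^r\chi_i\Big(\frac ir\Big)^j=\begin{cases}0,&j=1,\\ -e^{n\gamma-n\kappa_0(j-1)},&2\le j\le r.\end{cases} \tag{5}$$
The right side lies in $[-1,0]$, so we can choose $c$, depending only on $r$, with $|\chi_i|\le c-1$. The null weight is chosen so that main state $0$, the balancing states and the null state have total weight $3e^{-n\gamma}$. By (4), it lies in $[e^{-n\gamma},3e^{-n\gamma}]$ for large $n$.

A *mark* is $(a,\xi_1,\xi_2,\dots)$. Under the reference law $Q$, the state $a$ is uniform, and given $a$ the $\xi_k$ are iid Bernoulli($z_a$). Define
$$\phi_a(s)=1-z_a+z_a\lambda_a^s,\qquad Z=\sum_aw_a\phi_a(1),\qquad f_k=\frac{n_0w_a\lambda_a^{\xi_k}}Z .$$
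Then $\mathbb E_Qf_k=1$. For distinct classes, put
$$\Phi(\mathbf s)=\mathbb E_Q\prod_if_{k_i}^{s_i},\qquad d=\mathbb E_Q\,f_k\ln\frac{f_k}{f_j},\qquad G(s)=\frac1Z\sum_aw_a\phi_a(1-s)^{1/(1-s)}.$$

**Lemma 5.** (a) The number $d$, and $\Phi(\mathbf s)$ for $\mathbf s$ of length at most $r$, depend neither on the classes nor on $\kappa$.

(b) Let $\tilde\psi(s)=\min\{\kappa s,\ \tilde\Gamma(s)-\gamma s\}$. As $n\to\infty$, uniformly in $\kappa$ and $s\in[0,1/2]$,
$$\begin{aligned}
-\ln\Phi(1-s,s)&=n\tilde\Gamma(s)+O(1), & d&=ny_0+o(1),\\
-\ln\mathbb E_Qf_k^{1-s}&=n\tilde\psi(s)+O(1), & \mathbb E_Qf_k\ln f_k&=n\kappa_0+O(1),\\
-\ln G(s)&=n\tilde\psi(s)/(1-s)+O(1).
\end{aligned}$$

### 4.2 From Marks to Inter-Event Times

For fixed $n$ there is a constant $K$, independent of $\kappa$, with $K^{-1}\le f_k\le K$ and $G\ge K^{-1}$.

**Lemma 6.** Embedding. Let $n$ be large, let $\eta>0$, and let $\mathcal S$ be a finite set of weight vectors of length at most $r$. There are a Gamma density $g$ with mean $\mu=d/\rho$ and log moment generating function $\Lambda$, and a finite set $\Theta$, both independent of $\kappa$, such that the following hold.

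(a) $\Lambda(\gamma)=-\ln\Phi(\frac12,\frac12)$. If $u$ is any of the three negative logarithms in Lemma 5(b), then $|\Lambda^{-1}(u)-u/n|\le\delta$.

(b) $\Theta\subset[0,\theta_1]$, where $\theta_1=\Lambda^{-1}(\ln K)$, and its gaps are at most $\min(\delta,\eta/2)$. It contains $0$, $\gamma$, $\theta_1$ and $\Lambda^{-1}(-\ln\Phi(\mathbf s))$ for each $\mathbf s\in\mathcal S$.

(c) For each $\kappa$ there is a Borel map $\omega$ from $(0,\infty)$ to marks such that, for bounded measurable $F$ and $\theta\in\Theta$,
$$\int e^{\theta x}g(x)F(\omega(x))\,dx=e^{\Lambda(\theta)}\,\mathbb E_QF,\qquad \int xg(x)F(\omega(x))\,dx=\mu\,\mathbb E_QF. \tag{6}$$

The library $\mathcal P^\kappa$ consists of the densities
$$p_k(x)=g(x)f_k(\omega(x)).$$

## 5. Optimality of the Bounds

For admissible $\Gamma$ and $\kappa\in[\gamma,\rho-\gamma]$, define
$$\psi_\kappa(s)=\min\{\kappa s,\ \Gamma(s)-\gamma s\},\qquad E^\kappa(R)=\mathsf H[\psi_\kappa](R).$$
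The exponent $E^\kappa(R)$ is continuous in $\kappa$. Since $2\gamma s\le\Gamma(s)\le\rho s$ on $[0,1/2]$, its extreme values are
$$E^{\gamma}(R)=(\gamma-R)_+,\qquad E^{\rho-\gamma}(R)=\mathsf H[\Gamma](R+\gamma).$$
These are the two bounds in Theorem 1(d) and (a).

**Theorem 2.** Sharpness for a Given Chernoff Curve. Let $\Gamma$ be admissible. Fix $r\ge2$, $\epsilon>0$, $\eta>0$ and a finite set $\mathcal S$ of weight vectors of length at most $r$. There are libraries $\mathcal P^\kappa$, $\kappa\in[\gamma,\rho-\gamma]$, with the following properties.

(a) Each satisfies U and the assumptions of [1]. Each is equidistant with rates exactly $(\gamma,\rho)$, and $|\gamma_{kj}(s)-\Gamma(s)|\le\epsilon$ for all $k\ne j$ and $s$.

(b) An affinity rate of order at most $r$ changes by at most $\eta$ when the classes or $\kappa$ are changed. It does not change at all if its weight vector is in $\mathcal S$.

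(c) For every $R>0$, both $E_-(R)$ and $E_+(R)$ are within $\epsilon$ of $E^\kappa(R)$.

(d) $P_e(T)\to0$ if $R<\kappa-\epsilon$, and $P_e(T)\to1$ if $R>\kappa+\epsilon$.

*Proof.* See Appendix C.

In particular, take any $R$ strictly between $\gamma$ and $\rho-\gamma$. Then two libraries can agree on any prescribed finite list of affinity rates, while the error tends to zero for one and to one for the other.

**Theorem 3.** Exact Range for Given $\gamma$ and $\rho$. Let $\rho>2\gamma>0$ and $R>0$. Consider all libraries that satisfy U and are equidistant with rates $(\gamma,\rho)$. The closure of the set of their exponents $E_+(R)$ is
$$\Big[(\gamma-R)_+,\ \ \gamma\Big(1-\frac R{\rho-\gamma}\Big)_+\Big].$$
The same holds for $E_-(R)$.

*Proof.* See Appendix C.

**Parabolic Example.** Take $\Gamma(s)=4\gamma s(1-s)$, so that $\rho=4\gamma$. The simulation in [1] has nearly this ratio of rates. Differentiation gives
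$$\mathsf H[\Gamma](R+\gamma)=\big(2\sqrt\gamma-\sqrt{R+\gamma}\,\big)^2,\qquad 0<R\le3\gamma .$$
The table lists upper bounds on the exponent, in units of $\gamma$.

| Bound | $R=\gamma$ | $R=2\gamma$ | $R=3\gamma$ |
|---|---|---|---|
| KL affinity bound [1] | 3 | 2 | 1 |
| Hoeffding exponent at $R$ | 1 | 0.343 | 0.072 |
| Theorem 1(b), optimal given $\gamma,\rho$ | 0.667 | 0.333 | 0 |
| Theorem 1(a), optimal given $\Gamma$ | 0.343 | 0.072 | 0 |

The critical value of $R$ can lie anywhere in $[\gamma,3\gamma]$, to within any tolerance.

## 6. Conclusion

For exponentially many equally likely renewal classes with a common envelope, we found the limit of what pair-wise rates say about the error exponent. In the equidistant case the Bhattacharyya upper bound on the error cannot be improved. The KL lower bound can, and the largest possible critical rate falls from $\rho$ to $\rho-\gamma$. Finitely many affinity rates of higher order do not reduce the remaining gap in the worst case.

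The sharpness results concern exponents, not amplitude constants, and they concern equidistant libraries. Theorem 1 also covers unequal pair-wise rates, but we do not claim that it is optimal there. The densities in our examples are within constant factors of a Gamma density, but they are not smooth.

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** For $v,w\in\mathcal V$ we have $|\ln(v/w)|\le\theta_1x+\ln(g_+/g_-)+\ln C_0$. So by U, the second moments of $X$ and $\ln(v/w)(X)$ under $v$ are uniformly bounded. Also $\mu_v\ge\mu_0:=\int xg_-\,dx/C_0>0$.

Write $\mathcal D=\mathcal D(v\|w)$ and $\tau=N_t+1$. The variables $V_i=\ln(v/w)(X_i)-\mathcal DX_i$ have mean zero and bounded variance, and
$$\ln\frac{dP_v^t}{dP_w^t}-t\mathcal D=\sum_{i\le\tau}V_i+\mathcal D\Big(\sum_{i\le\tau}X_i-t\Big).$$
Lorden's inequality [17] says that the mean overshoot $\mathbb E(\sum_{i\le\tau}X_i-t)$ is at most $\mathbb EX^2/\mathbb EX$. Wald's first identity then gives $\mathbb E\tau\le C(t+1)$. His second gives $\mathbb E(\sum_{i\le\tau}V_i)^2=\mathbb E\tau\,\mathbb EV_1^2\le C(t+1)$. $\square$

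We use Lemma 1 through Markov's inequality. For fixed $\epsilon>0$, uniformly in $v,w\in\mathcal V$ and $t\le T$,
$$P_v^t\Big[\ln\frac{dP_v^t}{dP_w^t}\le t\,\mathcal D(v\|w)+\epsilon T\Big]\to1\qquad(T\to\infty). \tag{7}$$

**Proof of Lemma 2.** We first prove a general fact. Given a radius and $\epsilon'>0$, there is $L$ such that any $L$ vectors in a ball of that radius in a complex Hilbert space include two with $|\mathrm{Im}\langle\zeta_k,\zeta_j\rangle|\le\epsilon'$.

Suppose not. A diagonal limit of Gram matrices then gives an infinite bounded sequence with $|\mathrm{Im}\langle\zeta_k,\zeta_j\rangle|\ge\epsilon'$ for all $k\ne j$. A subsequence converges weakly to some $\zeta$. Along it, $\lim_k\lim_j\langle\zeta_k,\zeta_j\rangle=\|\zeta\|^2$, which is real. This is a contradiction.

Now take $\epsilon'=\mu_0\epsilon$ and
$$\zeta_k=e^{\bar\gamma x/2}\sqrt{p_k}\,\Big(1+\mathrm i\ln\frac{p_k}{g_-}\Big).$$
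These functions are bounded in $L^2$ by U, and
$$\mathrm{Im}\langle\zeta_k,\zeta_j\rangle=\int e^{\bar\gamma x}\sqrt{p_kp_j}\,\ln\frac{p_k}{p_j}\,dx .$$
For the pair supplied by the general fact, let $v=e^{\bar\gamma x}\sqrt{p_kp_j}/Z_0$ be normalized. Since $\gamma_{kj}\le\bar\gamma\le\theta_1$, we have $1\le Z_0\le C_0$, so $v\in\mathcal V$. Further,
$$\mu_v\mathcal D(v\|p_k)=\bar\gamma\mu_v-\ln Z_0-\frac{\mathrm{Im}\langle\zeta_k,\zeta_j\rangle}{2Z_0}\le(\bar\gamma+\epsilon)\mu_v ,$$
and the same bound holds for $p_j$. By (7), both $dP_k^t/dP_v^t$ and $dP_j^t/dP_v^t$ are at least $e^{-\bar\gamma t-2\epsilon T}$ on an event of $P_v^t$-probability at least $1/2$. $\square$

**Proof of Lemma 3.** Fix $\epsilon\in(0,R-R')$ and take $L$ from Lemma 2. The integers $\lfloor u_kT\rfloor$ take at most $T+1$ values. So they have a common value $t$ on a set $J$ of at least $M/(T+1)$ classes.

Let $Y=(X_1,\dots,X_{N_t+1})$. Let $Y'$ consist of the subsequent IETs, up to the first one that takes their sum above $T-t$. Under class $k$ these are independent, with laws $P_k^t$ and $P_k^{T-t}$. Together they determine the observed trajectory.

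Let $e_k(y)$ be the error probability of the Bayes classifier under class $k$, given $Y=y$. For $k\ne j$,
$$e_k(y)+e_j(y)\ge\int\min(dP_k^{T-t},dP_j^{T-t}).$$
Put $\Delta=\frac14e^{-\bar\gamma(T-t)-2\epsilon T}$. By Lemma 2, the list $\mathcal L(y)=\{k\le M:e_k(y)<\Delta\}$ has fewer than $L$ members. Hence $\sum_{k\in J}P_q^t[k\in\mathcal L]\le L$, and at least half of the classes in $J$ satisfy
$$P_q^t[k\in\mathcal L]\le 2L(T+1)/M .$$

Fix such a class $k$. By (1) and (7), there is an event $\Omega$ of $P_{v_k}^t$-probability $1-o(1)$ on which
$$\frac{dP_{v_k}^t}{dP_q^t}\le e^{(R'+\epsilon)T},\qquad \frac{dP_{v_k}^t}{dP_k^t}\le e^{t\mathcal D(v_k\|p_k)+\epsilon T}.$$
The first inequality gives $P_{v_k}^t[\Omega,\ k\in\mathcal L]\to0$, uniformly in $k$. The second then gives, for large $T$,
$$P_k^t[k\notin\mathcal L]\ge\tfrac12e^{-t\mathcal D(v_k\|p_k)-\epsilon T}.$$
The error probability of class $k$ is at least $\Delta$ times this. Since $u_kT-1\le t\le u_kT$, the second part of (1) yields
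$$P_e(T)\ge\frac{e^{-\bar\gamma}}{16(T+1)}\,e^{-(E+3\epsilon)T}.$$
Let $\epsilon\downarrow0$. $\square$

**Proof of Lemma 4.** (a) Fix $R'\in(0,R)$ and put $q=f^*$. For a class $k$, let $v_s=(p_k^{1-s}f^s)^*$, and let $\vartheta(s)$ be the left side of (2). Then $v_s=e^{\vartheta(s)x}p_k^{1-s}q^s$. So $\alpha(s)=\mathcal D(v_s\|p_k)$ and $\beta(s)=\mathcal D(v_s\|q)$ satisfy
$$(1-s)\alpha(s)+s\beta(s)=\vartheta(s)\le\psi(s).$$
The function $\beta$ is continuous by dominated convergence, so one of three cases occurs.

- If $\beta(0)\le R'$, take $v_k=v_0=p_k$ and $u_k=1$. The second expression in (1) is $0\le\psi(0)$.
- If $\beta(s)=R'$ for some $s\le1/2$, take $v_k=v_s$ and $u_k=1$. The expression is at most $(\psi(s)-sR')/(1-s)$.
- If $\beta(1/2)>R'$, take $v_k=v_{1/2}$ and $u_k=R'/\beta(1/2)$. The expression equals $2u_k\vartheta(1/2)+(1-u_k)\bar\gamma-R'$, which is at most $\max\{2\psi(1/2),\bar\gamma\}-R'$.

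In each case (1) holds with $E=\max\{\mathsf H[\psi](R'),\bar\gamma-R'\}$. Apply Lemma 3 and let $R'\uparrow R$.

(b) Choose $R'$ strictly between $\sup_k\mathcal D(p_k\|q)$ and $R$. By (7), any classifier $\hat C$ satisfies
$$P_k^T[\hat C=k]\le o(1)+e^{R'T}P_q^T[\hat C=k]$$
uniformly in $k$. Averaging over $k$ gives $1-P_e(T)\le o(1)+e^{R'T}/M\to0$. $\square$

**Proof of Theorem 1.** (a) Take
$$f=\Big(\frac1M\sum_{j\le M}\sqrt{p_j}\Big)^2\in\mathcal F .$$
Expanding the square gives $\int e^{\gamma^*x}f\le1+C_0/M$. The function $\theta\mapsto\int e^{\theta x}f$ has slope at least $\int xg_-\,dx$ on $[0,\theta_1]$. Hence $\theta(f)\ge\gamma^*-O(1/M)$.

For $s\le1/2$, concavity of $y\mapsto y^{2s}$ gives $f^s\ge M^{-1}\sum_jp_j^s$. Therefore
$$\int e^{\bar\Gamma(s)x}p_k^{1-s}f^s\,dx\ge\frac1M\sum_j\int e^{\bar\Gamma(s)x}p_k^{1-s}p_j^s\,dx\ge1 ,$$
where the term $j=k$ is at least one because $\bar\Gamma\ge0$. So $\theta(p_k^{1-s}f^s)\le\bar\Gamma(s)$.

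Thus (2) holds with $\psi(s)=\bar\Gamma(s)-s\gamma^*+\epsilon$, for any $\epsilon>0$ and large $T$. The term $\bar\gamma-R$ in Lemma 4(a) is redundant, since $s=1/2$ gives
$$\mathsf H[\bar\Gamma](R+\gamma^*)\ge2\bar\gamma-\gamma^*-R\ge\bar\gamma-R .$$
Let $\epsilon\downarrow0$.

(b) Take $q=p_{ij}^*$ and put $\kappa'=\bar\rho-\gamma_{ij}$. By (3), $\mathcal D(p_k\|q)\le\kappa'$ for all $k$. Lemma 3 with $v_k=p_k$ and $u_k=\min(1,R'/\kappa')$ gives $E_+(R)\le\bar\gamma(1-R'/\kappa')_+$. Let $R'\uparrow R$ and $\gamma_{ij}\to\bar\gamma$.

(c) Use the same $q$ in Lemma 4(b).

(d) We may assume $\gamma^*>0$. Let $\mathcal B_{kj}(t)$ be the Bhattacharyya affinity of the trajectories on $(0,t]$, and let $S_k$ be the survivor function of $p_k$. Summing over the number of events, as in [1, Lemma 3], gives for $0<\theta<\gamma^*$
$$\int_0^\infty e^{\theta t}\mathcal B_{kj}(t)\,dt=\frac{\int e^{\theta x}\sqrt{S_kS_j}\,dx}{1-\int e^{\theta x}\sqrt{p_kp_j}\,dx}\le\frac{\int xe^{\theta_1x}g_+\,dx}{(\gamma^*-\theta)\int xg_-\,dx}.$$
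The affinity is nonincreasing in $t$, so $\mathcal B_{kj}(T)\le Ce^{-\theta T}$ uniformly in $k\ne j$. The union bound gives $P_e(T)\le CMe^{-\theta T}$. Let $\theta\uparrow\gamma^*$. $\square$

## Appendix B. Proofs for Section 4

**Proof of Lemma 5.** (a) Conditional independence of the $\xi_k$ gives
$$\Phi(\mathbf s)=\frac1Z\sum_aw_a\prod_i\phi_a(s_i),\qquad d=\frac1Z\sum_aw_az_a(1-z_a)(\lambda_a-1)\ln\lambda_a .$$
These sums, and $Z$, have the form $\sum_aw_a\pi(z_a,\lambda_a)$, where $\pi$ is a polynomial of degree at most $r$ in its first argument.

Only main state $0$, the balancing states and the null state depend on $\kappa$, and they have the same gain. It is therefore enough to check that their moments $\sum w_az_a^j$, $0\le j\le r$, do not depend on $\kappa$. For $j=0$ this is the choice of the null weight. For $j\ge1$, main state $0$ contributes $e^{-ny_0}e^{-n\kappa_0(j-1)}$. This is constant for $j=1$, and for $j\ge2$ it is cancelled by the $\chi_i$ terms through (5).

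(b) Write $\asymp$ for equality up to factors bounded uniformly in $n$, $\kappa$ and $s$. We have $\phi_a(s)\asymp1+z_a\lambda_a^s$, and the following three facts.

- Main state $l$ has $w_a\le e^{-n\gamma}$ and $w_az_a\lambda_a=e^{-nA_l}$.
- A balancing state has $w_a\lambda_a=O(e^{-n\gamma})$.
- The null state has $w_a\asymp e^{-n\gamma}$ and $\phi_a=1$.

So $Z-1$ is exponentially small in $n$. Under the law $f_k\,dQ$, outside an event of exponentially small probability, the state is main state $0$ with $\xi_k=1$ and $\xi_j=0$. In that case $f_k=n_0e^{n\kappa_0}/Z$ and $f_k/f_j=e^{ny_0}$. Since $|\ln f_k|=O(n)$ always, the estimates of $d$ and $\mathbb E_Qf_k\ln f_k$ follow.

For main state $l$ and $s\le1/2$,
$$w_a\phi_a(1-s)\phi_a(s)\asymp w_a+e^{-n(A_l+y_ls)}+e^{-n(A_l+\kappa_l)}.$$
The first and third terms are at most $e^{-n\gamma}$ by (4). The other states contribute $\asymp e^{-n\gamma}$ in total. Hence $\Phi(1-s,s)\asymp e^{-n\tilde\Gamma(s)}$.

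Finally, both $\mathbb E_Qf_k^{1-s}$ and $G(s)^{1-s}$ are $\asymp\max_aw_a^{1-s}\phi_a(1-s)$. For main state $l$,
$$w_a^{1-s}\phi_a(1-s)\asymp w_a^{1-s}+e^{-n((1-s)A_l+s\kappa_l)}.$$
The first term and the balancing states are $O(e^{-n(1-s)\gamma})$, and the null state has exactly this order. The maximum therefore has exponent
$$\min\Big\{(1-s)\gamma,\ \ \kappa s,\ \ \min_{0\le l\le m}\big(A_l+(y_l-\gamma)s\big)\Big\}=\tilde\psi(s).\qquad\square$$

**Proof of Lemma 6.** (a) Put $B=-\ln\Phi(\frac12,\frac12)$. By Lemma 5, $B=n\gamma+O(1)$ and $\mu=n(1-\delta/\rho)+o(1)$. So $B>\mu\gamma$ for large $n$.

The Gamma density with mean $\mu$ and rate $b>\gamma$ has $\Lambda(\theta)=-\mu b\ln(1-\theta/b)$. The value $\Lambda(\gamma)$ tends to infinity as $b\downarrow\gamma$, and to $\mu\gamma$ as $b\to\infty$. Choose $b$ with $\Lambda(\gamma)=B$. Convexity of $\Lambda$ gives, for $u\ge0$,
$$\frac{\gamma\min(u,B)}B\le\Lambda^{-1}(u)\le\frac u\mu .$$
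The three quantities in question are nonnegative by Hölder's inequality, and at most $n\gamma+O(1)$ by Lemma 5. For them, the left side is $u/n+o(1)$. The right side exceeds $u/n$ by at most $\gamma\delta/(\rho-\delta)+o(1)$, which is less than $\delta$ for large $n$.

(b) The listed points lie in $[0,\theta_1]$ because $K^{-1}\le\Phi\le1$. They do not depend on $\kappa$ by Lemma 5(a). Add further points to make the gaps small.

(c) Lyapunov's theorem [18] implies that, given finitely many atomless finite measures, every Borel set has a Borel subset carrying exactly half of each. Apply it to the probability densities $e^{\theta x-\Lambda(\theta)}g(x)$, $\theta\in\Theta$, and $xg(x)/\mu$.

Halve $(0,\infty)$, halve each half, and continue. The successive halves containing $x$ give the binary digits of a number that is uniform on $[0,1]$ under each of these densities. Compose this with a Borel map taking the uniform law to $Q$. The result is $\omega$, and (6) follows. $\square$

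## Appendix C. Proofs for Section 5

**Proof of Theorem 2.** Choose $s_0\in(0,1/2]$ with $\Gamma(s_0)\ge(\rho-\epsilon/2)s_0$. Choose $\delta<\min\{\rho-2\gamma,\ \epsilon s_0/10\}$. Then take $n$ so large that Lemma 6 applies and the error terms in Lemma 5(b) are at most $n\delta$ in absolute value. We use the libraries of Section 4.

*Parts (a) and (b).* Assumption U holds with $g_\pm=K^{\pm1}g$ and the $\theta_1$ of Lemma 6. By (6), each $p_k$ is a density with mean $\mu$, and $\rho_{kj}=d/\mu=\rho$.

The moment generating function of $p_k$ is finite exactly below the Gamma rate $b$, and $b>\gamma$. The hazard of $p_k$ is within a factor $K^2$ of the Gamma hazard, which is positive and tends to $b$. The log-likelihood ratios are bounded. So the regularity, hazard and integrability assumptions of [1] hold.

Let $F$ be a weighted geometric mean of the $f_k$ and the constant $1$. By (6), the numbers
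$$\theta\big(g\,F(\omega)\big)\qquad\text{and}\qquad\Lambda^{-1}(-\ln\mathbb E_QF) \tag{8}$$
lie on the same side of every point of $\Theta$. So they differ by at most $\min(\delta,\eta/2)$, and they are equal if the second belongs to $\Theta$. With Lemma 5(a), this proves (b) and gives $\gamma_{kj}=\gamma$.

Combining (8) with Lemmas 5(b) and 6(a) gives, for $s\le1/2$,
$$|\gamma_{kj}(s)-\Gamma(s)|\le4\delta,\qquad \theta(p_k^{1-s}g^s)\le\psi_\kappa(s)+4\delta. \tag{9}$$
The case $s>1/2$ of the first bound follows from $\gamma_{kj}(s)=\gamma_{jk}(1-s)$. This proves (a).

*Part (c), upper bound on the exponent.* Apply Lemma 4(a) with $f=g$, using (9) and $\theta(g)=0$. Since $\psi_\kappa(1/2)=\gamma/2$, we have $\gamma-R\le E^\kappa(R)$. Hence $E_+(R)\le E^\kappa(R)+8\delta$.

*Part (c), lower bound on the exponent.* Fix $s\in(0,1/2]$ and put $\sigma=s/(1-s)\le1$. Define
$$W_j=\frac{\lambda_a^{(1-s)\xi_j}}{\phi_a(1-s)},\qquad \Pi_j=\prod_{i\le N_T}W_j(\omega(X_i)).$$
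Consider the classifier that maximizes $\Pi_j$. Under class $k$, its error indicator is at most $(\sum_{j\ne k}\Pi_j/\Pi_k)^\sigma$. By Hölder's inequality, its error probability is at most
$$\Big(\sum_{j\ne k}\mathbb E_k\big[\Pi_j\Pi_k^{-\sigma}\big]\Big)^{\sigma}\Big(\mathbb E_k\big[\Pi_k^{-\sigma}\big]\Big)^{1-\sigma}. \tag{10}$$

Let $W$ be either $W_k^{-\sigma}$ or $W_jW_k^{-\sigma}$. Given $a$, the variable $W_j$ has mean one under $Q$ and is independent of $\xi_k$. Since $\sigma(1-s)=s$, in both cases
$$\mathbb E_Q[f_kW]=\frac1Z\sum_aw_a\phi_a(1-s)^{1+\sigma}=G(s).$$

Let $\theta$ be the largest point of $\Theta$ with $e^{\Lambda(\theta)}G(s)\le1$. By (6), the products $\prod_{i\le h}e^{\theta X_i}W(\omega(X_i))$, $h\ge0$, form a nonnegative supermartingale under class $k$. Stop it at $N_T+1$. The stopped IETs sum to more than $T$, and $W$ is bounded below uniformly in $j,k$. Therefore
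$$\mathbb E_k\prod_{i\le N_T}W(\omega(X_i))\le Ce^{-\theta T}.$$
So (10) is at most $CM^\sigma e^{-\theta T}$. By Lemmas 5 and 6,
$$\theta\ge\Lambda^{-1}(-\ln G(s))-\delta\ge\frac{\psi_\kappa(s)}{1-s}-5\delta .$$
Optimizing over $s$ gives $E_-(R)\ge E^\kappa(R)-5\delta$. This completes (c).

*Part (d).* If $R<\kappa-\epsilon$, then $\psi_\kappa(s_0)\ge(\kappa-\epsilon/2)s_0$ gives $E^\kappa(R)\ge\epsilon s_0/2>5\delta$. So $E_-(R)>0$ and $P_e(T)\to0$.

On the other hand, (6) and Lemma 5 give
$$\mathcal D(p_k\|g)=\frac{\mathbb E_Qf_k\ln f_k}{\mu}=\frac{\kappa_0\rho}{\rho-\delta}+o(1).$$
This is at most $\kappa+2\delta$ for large $n$, since $\kappa_0\le\min(\kappa,\rho-\delta)$. Lemma 4(b) now gives $P_e(T)\to1$ for $R>\kappa+\epsilon$. $\square$

**Proof of Theorem 3.** By Theorem 1(b) and (d), both exponents lie in the stated interval.

For the converse, apply Theorem 2 to the admissible curve $\Gamma(s)=\min\{\rho s,\ \gamma,\ \rho(1-s)\}$. Here $\psi_\kappa(s)=\min\{\kappa s,\ \gamma(1-s)\}$. Substituting $\sigma=s/(1-s)$ and using $\kappa\ge\gamma$ gives
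$$E^\kappa(R)=\max_{0\le\sigma\le1}\big[\min(\kappa\sigma,\gamma)-\sigma R\big]=\gamma\Big(1-\frac R\kappa\Big)_+ .$$
As $\kappa$ runs from $\gamma$ to $\rho-\gamma$, this covers the whole interval. Since $\epsilon$ is arbitrary, the result follows. $\square$
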